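# Powers and operator monotone functions of the operator version of Chaitin's Ω

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadaki extended Chaitin's halting probability to an operator $\hat\Omega_M$ on an infinite dimensional Hilbert space, defined as the sum of a universal semi-POVM $M$. The square and the square root of a halting probability are again halting probabilities. We ask which functions of $\hat\Omega_M$ are again of the form $\hat\Omega_{M'}$.

We prove that a computable $f\colon(0,1)\to(0,1)$ has this property for all $M$ if and only if $f(t)-ct$ is operator monotone for some $c>0$. For every single $M$ and every computable real $p$, the power $\hat\Omega_M^{\,p}$ is of the form $\hat\Omega_{M'}$ exactly when $p=1$, and is a difference of lower-computable operators exactly when $p\le1$. For no $M$ can $\langle\hat\Omega_M^2x,x\rangle$ be approximated from below uniformly in the rational vector $x$. Thus the linear span of the lower-computable operators is not closed under multiplication. We show that it is closed under the product $A\hat\Omega_M^{-1}B$.

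**Key words:** algorithmic information theory, Chaitin's Ω, universal semi-POVM, Solovay completeness, operator monotone function, triangular truncation

**MSC (2020):** 68Q30, 03D78, 03D32, 47A63, 81P15

## 1 Introduction

The halting probability of an optimal self-delimiting machine, introduced by Chaitin [8], is called an *Ω number*. The class of Ω numbers is very stable. If $f\colon(0,1)\to(0,1)$ is computable and has a continuous positive derivative, then $f$ maps Ω numbers to Ω numbers. For example, the probability $\Omega^2$ that two independent runs both halt is the halting probability of another optimal machine.

Tadaki [16] defined universal semi-POVMs $M$ on an infinite dimensional Hilbert space and proposed
$$\hat\Omega_M=\sum_s M(s)$$
as the quantum counterpart of Ω. We call these sums *halting operators*. He proved that the expectation value $\langle\hat\Omega_Mx,x\rangle$ is an Ω number for every computable unit vector $x$.

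This paper answers the following question: *which computable functions map halting operators to halting operators?*

### 1.1 Repeated measurements

The function $t^2$ has a direct physical meaning. Consider the measurement with the two POVM elements $\hat\Omega_M$ and $I-\hat\Omega_M$, and call its first outcome "halt". Under the Lüders rule this outcome changes the state $x$ into a multiple of $\hat\Omega_M^{1/2}x$. Two successive measurements of this kind, based on $M$ and $M'$, therefore both report "halt" with probability
$$\langle\hat\Omega_M^{1/2}\hat\Omega_{M'}\hat\Omega_M^{1/2}x,x\rangle .$$
For $M=M'$ this is the second moment $\langle\hat\Omega_M^2x,x\rangle$.

Call an operator *lower-computable* if it is the strong limit of a computable nondecreasing sequence of operators, each a finite rational Hermitian matrix plus a rational multiple of $I$. Let $\mathcal D$ consist of the operators whose real and imaginary parts are differences of lower-computable operators. The following statements hold for **every** universal semi-POVM $M$.

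1. No algorithm, given a rational vector $x$, approximates $\langle\hat\Omega_M^2x,x\rangle$ from below (Theorem 4.1).
2. If $A,B\in\mathcal D$, then $A\hat\Omega_M^{-1}B\in\mathcal D$, although $AB$ need not be in $\mathcal D$ (Theorem 5.1 and Corollary 4.4).
3. For computable $p\in\mathbb R$, we have $\hat\Omega_M^{\,p}\in\mathcal D$ if and only if $p\le1$, and $\hat\Omega_M^{\,p}$ is a halting operator if and only if $p=1$. For no universal $M'$ is $\hat\Omega_M^{1/2}\hat\Omega_{M'}\hat\Omega_M^{1/2}$ in $\mathcal D$ (Theorem 5.3).
4. If $f\colon(0,1)\to(0,1)$ is computable and operator monotone, then $f(\hat\Omega_M)$ is a halting operator if and only if $f(t)-ct$ is operator monotone for some $c>0$ (Theorem 6.1).

A computable function that is not operator monotone fails for some $M$, which completes the answer (Theorem 6.2). We also show that for each computable unit vector $x$ there is an $M$ for which the single number $\langle\hat\Omega_M^2x,x\rangle$ is not a difference of lower-computable reals (Theorem 4.5).

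Operator monotonicity alone does not explain these results. The square root is operator monotone, and the expectation value of $\hat\Omega_M^{1/2}$ in every computable state is an Ω number (Remark 6.3). Yet $\hat\Omega_M^{1/2}$ is never a halting operator.

### 1.2 Related works

The Ω numbers were characterized by the work of Solovay, of Calude, Hertling, Khoussainov and Wang [7], and of Kučera and Slaman [11]. See [6] for an exposition and [3] for a survey. Our Theorem 3.6 is the operator analogue of their characterization by Solovay completeness, and its proof adapts the scalar argument in [6].

Differences of lower-computable reals form a field [1], which Ng and Raichev showed to be real closed (see [15]). Miller [14] found a derivation on this field, building on Barmpalias and Lewis-Pye [4]. Statement 2 above shows that for operators the ordinary product must be replaced by one whose unit is $\hat\Omega_M$.

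Lower-computable semi-density operators were studied by Gács [10] and, in infinite dimension, by Takisaka [17]. Like [16], these papers use the operator monotonicity of the logarithm to compare complexities. We know of no earlier study of products or powers of $\hat\Omega_M$.

The analytic tools are classical. We use Löwner's theorem [13] and the monotonicity of Schur complements [2]. We also use the logarithmic growth of the triangular part of the Hilbert matrix, together with the dyadic decomposition of Rademacher and Menshov (see [12]). The cubic identity in Lemma 4.3 is in the spirit of Cotlar's identity for the Hilbert transform.

### 1.3 Organization of the paper

Section 2 fixes notation and states the results that we quote. Section 3 characterizes halting operators without reference to semi-POVMs. Section 4 treats the square, and Section 5 treats products and other powers. Section 6 classifies the functions that preserve halting operators. Section 7 discusses what remains open.

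## 2 Preliminaries

### 2.1 Notation

As in [16], $X$ is an effectively separable complex Hilbert space of infinite dimension, and binary strings are identified with positive integers. We fix an arbitrary computable orthonormal basis $\{e_i\}_{i\ge1}$. The reader may take $X=\ell^2$.

The inner product is linear in its first variable, and $vv^*$ is the operator $x\mapsto\langle x,v\rangle v$. Limits and infinite sums of operators are strong limits. Bounded nondecreasing sequences of Hermitian operators have such limits, and multiplication is strongly continuous on bounded sets.

A *rational vector* has finitely many nonzero coordinates, all in $\mathbb Q+i\mathbb Q$. A *finite rational operator* has finitely many nonzero matrix entries, all in $\mathbb Q+i\mathbb Q$. An *elementary operator* has the form $F+qI$, where $F$ is finite rational and Hermitian and $q\in\mathbb Q$. The relation $A\le B$ between elementary operators is decidable.

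A real function on an interval is *computable* if it can be effectively approximated by rational polynomials, in the supremum norm on each given compact rational subinterval.

### 2.2 Algorithmic information theory

A real is *lower-computable* if it is the limit of a computable nondecreasing sequence of rationals. A difference of two such reals is called *d.c.e.* The d.c.e. reals are exactly the limits of computable rational sequences of bounded variation [1].

**Theorem 2.1** ([7, 9]; see [6]). *A lower-computable $\alpha\in(0,1)$ is an Ω number if and only if, for each lower-computable $\beta$, there is a rational $c>0$ such that $\alpha-c\beta$ is lower-computable.*

This gives the stability mentioned in the introduction: if $f'$ is continuous and positive, then $f(t)-ct$ increases near $\alpha$ for small $c>0$.

**Definition 2.2** (Tadaki [16]). A *semi-POVM* is a sequence of positive operators $R(s)$ with $\sum_sR(s)\le I$. It is *lower-computable* if there is a computable double sequence of positive finite rational operators $R_n(s)$ such that $R_n(s)\to R(s)$ and $R_n(s)-2^{-n}I$ is nondecreasing in $n$. A lower-computable semi-POVM $M$ is *universal* if each lower-computable semi-POVM $R$ satisfies $cR(s)\le M(s)$ for some $c>0$ and all $s$.

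**Theorem 2.3** (Tadaki [16]). *Universal semi-POVMs exist. The notions in Definition 2.2 do not depend on the computable orthonormal basis.*

### 2.3 Operator monotone functions

A continuous real function $f$ on an open interval is *operator monotone* if $A\le B$ implies $f(A)\le f(B)$ for Hermitian matrices of every order with spectra in that interval. The implication then holds for bounded operators as well. The functions $t^p$ with $0\le p\le1$ are operator monotone on $(0,\infty)$. These facts and the next theorem are standard; see [5, Chapter V].

**Theorem 2.4** (Löwner). *A function $g$ on $(-1,1)$ is operator monotone if and only if*
$$g(\tau)=g(0)+\int_{[-1,1]}\frac{\tau}{1-u\tau}\,d\mu(u)$$
*for some finite positive Borel measure $\mu$.*

## 3 Characterization of halting operators

We first carry the condition of Theorem 2.1 over to operators.

**Definition 3.1.** An *approximation* of a bounded Hermitian operator $A$ is a computable nondecreasing sequence of elementary operators $A_t$ converging to $A$. It is *strictly positive* if all $A_t\ge\delta I$ for some $\delta>0$. Let $\mathcal L$ be the set of operators that have an approximation, and put
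$$\mathcal D=\{A_1-A_2+i(A_3-A_4): A_1,\dots,A_4\in\mathcal L\}.$$
An operator $A\in\mathcal L$ is *complete* if for each $B\in\mathcal L$ there is a rational $c>0$ with $A-cB\in\mathcal L$.

The set $\mathcal L$ contains the elementary operators and is closed under sums and positive rational multiples. If $A$ is complete, $B\in\mathcal L$, and $q>0$ is rational, then $qA+B$ is complete. For $A\in\mathcal L$, the relation $q<\langle Ax,x\rangle$ between rational numbers and rational vectors is recursively enumerable (r.e.).

**Lemma 3.2.**

(i) *Let $A_t$ be a bounded nondecreasing sequence of Hermitian operators. Suppose one can compute elementary $A_t'$ with $\|A_t-A_t'\|\le2^{-t}$. Then $\lim A_t\in\mathcal L$. In particular, computable real multiples of $I$ are in $\mathcal L$, and $\mathcal D$ is closed under multiplication by computable scalars.*

(ii) *Let $A$ have a strictly positive approximation and $\|A\|<1$. If $f\colon(0,1)\to\mathbb R$ is computable and operator monotone, then $f(A)\in\mathcal L$. If also $f>0$, then $f(A)$ has a strictly positive approximation.*

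(iii) *An operator that has an approximation with positive terms is the sum of a computable sequence of positive finite rational operators.*

*Proof.* (i) The sequence $A_t'-3\cdot2^{-t}I$ is an approximation of the limit.

(ii) The spectra of the approximating operators $A_t$ lie in one compact subinterval of $(0,1)$. Polynomial approximation on that interval shows that $f(A_t)\to f(A)$ and that (i) applies to $f(A_t)$. If $f>0$, discard finitely many terms of the resulting approximation.

(iii) The first term and the successive differences of the approximation are positive elementary operators. Each of them is a positive finite rational operator plus $q\sum_{i>m}e_ie_i^*$, for some $m$ and some rational $q\ge0$. Enumerate all these summands. ∎

The next lemma lets us recognize a lower bound of finite rank at a finite stage.

**Lemma 3.3.** *Let $B_t\ge0$ and $B_t\to B$. Let $F$ have finite rank, with $0\le F\le B$, and let $\varepsilon>0$. Then $F\le B_t+\varepsilon I$ for all large $t$.*

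*Proof.* For positive invertible $T$, the inequality $F\le T$ is equivalent to $\|F^{1/2}T^{-1}F^{1/2}\|\le1$. The operators $(B_t+\varepsilon I)^{-1}$ converge strongly to $(B+\varepsilon I)^{-1}$. Since $F$ has finite rank,
$$\|F^{1/2}(B_t+\varepsilon I)^{-1}F^{1/2}\|\to\|F^{1/2}(B+\varepsilon I)^{-1}F^{1/2}\|\le\frac{\|B\|}{\|B\|+\varepsilon}<1.\qquad∎$$

**Lemma 3.4.** *Let $M$ be a universal semi-POVM. Then $\hat\Omega_M$ is complete, and it has a strictly positive approximation $Y_t$ such that*
$$\hat\Omega_M-Y_t\ge\tfrac12M(s)\qquad\text{whenever }s>t.\tag{1}$$

*Proof.* Let $\Delta_s$ be a computable sequence of positive finite rational operators with $B=\sum_s\Delta_s\le I$. It is a lower-computable semi-POVM, so $2c\Delta_s\le M(s)$ for some rational $c>0$ and all $s$.

Put $\varepsilon_s=c2^{-s-2}$. By Lemma 3.3 we can find, effectively in $s$, an $n_s$ with
$$2^{-n_s}\le\varepsilon_s,\qquad c\Delta_s\le M_{n_s}(s)+\varepsilon_sI.$$
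For $t\ge0$, the operators
$$G_t(s)=M_{n_s+t}(s)-2^{-n_s-t}I-c\Delta_s+2\varepsilon_sI$$
are positive and nondecreasing in $t$. Their limit is $G(s)=M(s)-c\Delta_s+2\varepsilon_sI\ge\frac12M(s)$. By monotone convergence,
$$Z_t=\sum_{s\le t}G_t(s)-\tfrac c2I$$
is an approximation of $\hat\Omega_M-cB$. It satisfies $Z_t\ge-\frac c2I$, and $\hat\Omega_M-cB-Z_t\ge G(s)$ for $s>t$.

Take $\Delta_s=e_se_s^*$, so that $B=I$. Then $Y_t=Z_t+cI$ is the required approximation.

For an arbitrary $A\in\mathcal L$, Lemma 3.2(iii) lets us take $B=q(A+rI)$ with suitable rationals $q,r>0$. Hence $\hat\Omega_M-cqA\in\mathcal L$, which proves completeness. ∎

**Lemma 3.5.** *Let $Y$ be complete and have a strictly positive approximation. Let $S_t$ be an approximation of $S$. Then there are a rational $c\in(0,1]$ and an approximation $Z_t$ of $Y-cS$ such that both $Z_t$ and $Z_t+cS_t$ are strictly positive approximations.*

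*Proof.* Let $Y_t$ be a strictly positive approximation of $Y$, and let $Z_t'$ approximate $Y-c'S$ for some rational $c'>0$. Take $Z_t=(1-\theta)Y_t+\theta Z_t'$ and $c=\theta c'$, with $\theta>0$ rational and sufficiently small. ∎

**Theorem 3.6.** *An operator $Y$ is a halting operator if and only if it is complete, has a strictly positive approximation, and satisfies $Y\le I$. In that case its spectrum is contained in $(0,1)$.*

*Proof.* Necessity follows from Lemma 3.4.

For sufficiency, fix a universal $M$. By Lemmas 3.5 and 3.2(iii), $Y-c\hat\Omega_M=\sum_s\Delta_s$ for a rational $c\in(0,1]$ and a computable sequence of positive finite rational $\Delta_s$. Then $s\mapsto cM(s)+\Delta_s$ is a universal semi-POVM with sum $Y$.

It remains to exclude $\|Y\|=1$. For $A\in\mathcal L$, the real $\sup_{\|x\|=1}\langle Ax,x\rangle$ is lower-computable. Let $\alpha$ be lower-computable and not computable, and choose a rational $c>0$ with $Y-c\alpha I\in\mathcal L$. Then $\|Y\|-c\alpha$ is lower-computable, so $\|Y\|=1$ would make $\alpha$ computable. ∎

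In particular, Lemma 3.2(ii) applies to every halting operator.

## 4 The square of a halting operator

### 4.1 Approximation uniformly in the state

**Theorem 4.1.** *Let $M$ be a universal semi-POVM. The relation*
$$q<\langle\hat\Omega_M^2x,x\rangle$$
*between rational numbers $q$ and rational vectors $x$ is not r.e.*

Universality lets us force an approximation of $\hat\Omega_M$ to grow by prescribed amounts. It gives no control over what else is added at the same time. We therefore need increments that prevent the squares from increasing, whatever accompanies them. Two lemmas provide these.

**Lemma 4.2.** *Given $n$, one can compute $v_1,\dots,v_n\in\mathbb Q^n$ such that $\sum_jv_jv_j^*\le I$ and, for each $j$,*
$$\Bigl|\sum_{i<j}\langle v_i,v_j\rangle\Bigr|\ge\frac{\ln j}{20},\qquad \Bigl|\sum_{i>j}\langle v_i,v_j\rangle\Bigr|\ge\frac{\ln(n+1-j)}{20}.$$

*Proof.* Let $T_{ij}=1/(i-j)$ for $i\ne j$, and $T_{ii}=0$. Hilbert's inequality says that $\|T\|\le\pi$. With $J=\operatorname{diag}((-1)^i)$, put
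$$G=\tfrac12I+\tfrac1{16}(JT-TJ).$$
This matrix is real and symmetric, and its spectrum lies in $[\frac12-\frac\pi8,\frac12+\frac\pi8]\subset(0,1)$. Off the diagonal, $G_{ji}=(-1)^j/(8(j-i))$ if $j-i$ is odd, and $G_{ji}=0$ otherwise.

The sum of $1/l$ over odd $l<j$ is at least $\frac12\ln j$. Hence the columns of $G^{1/2}$ satisfy the claims with $16$ in place of $20$, and with $\|\sum_jv_jv_j^*\|<1$. Sufficiently close rational vectors satisfy the lemma and can be found by search. ∎

The condition $\sum_jv_jv_j^*\le I$ implies that a sum of $L$ of these vectors, with distinct indices, has norm at most $\sqrt L$.

**Lemma 4.3.** *Let $0<c\le1$, $m\ge2$ and $n=2^m$. Place the vectors of Lemma 4.2 isometrically in an $n$-dimensional subspace $F\subset X$. Let $N$ be a finite $\frac12$-dense subset of the unit ball of $F$. Let $0\le A_0\le\dots\le A_n\le I$ be operators on $X$, and put*
$$N_b=\{x-(A_b-A_a)x:\ x\in N,\ 0\le a\le b\}.$$
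*Suppose that*

(a) *$A_j-A_{j-1}\ge c\,v_jv_j^*-\frac1nI$ for $1\le j\le n$;*

(b) *$\|A_dy\|^2\ge\|A_by\|^2-\frac1n$ for $0\le b<d\le n$ and $y\in N_b$.*

*Then $m<10^{10}c^{-3}$.*

*Proof.* Write $D_j=A_j-A_{j-1}$, and define $\Lambda\ge0$ by
$$\Lambda^2=\max_{x\in F,\ \|x\|\le1}\ \sum_{j=1}^n|\langle A_{j-1}x,v_j\rangle|^2.$$
We bound $\Lambda$ from below using (a), and from above using (a) and (b).

Call $(a,b,d)$ a *dyadic triple* if $(a,d]$ is a dyadic subinterval of $(0,n]$ of length at least $2$ and $b$ is its midpoint. There are $n-1$ such triples, in $m$ levels according to length. The rectangles $(a,b]\times(b,d]$ partition the pairs $(i,j)$ with $1\le i<j\le n$.

*Lower bound.* Put $z_i=\sum_{j>i}v_j$. Expanding gives
$$\langle A_0z_0,z_0\rangle+\sum_{i=1}^n\langle D_iz_i,z_i\rangle=\sum_{j,l=1}^n\langle A_{\min(j,l)-1}v_j,v_l\rangle.\tag{2}$$
For $1\le i\le n/2$, Lemma 4.2 gives $|\langle z_i,v_i\rangle|\ge(m-1)(\ln2)/20\ge m/60$. Also $\|z_i\|^2\le n$. By (a), the left side of (2) is at least $cnm^2/7200-n$.

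On the right side, the diagonal terms contribute at most $n$. For a dyadic triple with $b-a=L$, put $w=\sum_{b<l\le d}v_l\in F$. By the Cauchy–Schwarz inequality,
$$\Bigl|\sum_{a<j\le b}\langle A_{j-1}v_j,w\rangle\Bigr|\le\sqrt L\,\Lambda\|w\|\le L\Lambda.$$
Thus the rectangles of one level, together with their transposes, contribute at most $n\Lambda$. The right side of (2) is therefore at most $n+nm\Lambda$, and so
$$\Lambda\ge\frac{cm}{7200}-1.\tag{3}$$

*Upper bound.* Choose $x\in N$ with $\sum_j|\langle A_{j-1}x,v_j\rangle|^2\ge\Lambda^2/4$, and put
$$S=\sum_j\langle D_jA_{j-1}x,A_{j-1}x\rangle.$$
By (a), $S\ge c\Lambda^2/4-1$.

Let $E_j=A_j^2-A_{j-1}^2$. Direct expansion verifies the identity
$$A_{j-1}D_jA_{j-1}=A_{j-1}E_j+E_jA_{j-1}-(A_j^3-A_{j-1}^3)+D_jA_jD_j.$$
The cubes telescope, and $D_jA_jD_j\le D_j^2\le D_j$. Using $A_{j-1}=A_0+\sum_{i<j}D_i$ and $\|\sum_jE_j\|\le1$, we obtain
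$$S\le2+2\operatorname{Re}\sum_j\langle E_jx,A_{j-1}x\rangle\le4+2\operatorname{Re}\sum_{i<j}\langle E_jx,D_ix\rangle.\tag{4}$$

For a dyadic triple, put $E=A_d^2-A_b^2$ and $u=(A_b-A_a)x$. Its rectangle contributes $2\operatorname{Re}\langle Ex,u\rangle$ to (4). Apply (b) to $x-u\in N_b$, and use $E\le I$. This gives
$$2\operatorname{Re}\langle Ex,u\rangle\le\langle Ex,x\rangle+\|u\|^2+\tfrac1n.$$
Applying (b) to the indices $a<b$ and the vector $x\in N_a$ gives
$$\langle Ex,x\rangle\le\langle(A_d^2-A_a^2)x,x\rangle+\tfrac1n.$$
Finally, $\|u\|^2\le\langle(A_b-A_a)x,x\rangle\le\langle(A_d-A_a)x,x\rangle$.

Over one level, the terms with $A_d^2-A_a^2$ telescope to at most $1$, and so do those with $A_d-A_a$. The errors over all triples total less than $2$. Hence $S\le2m+6$, and
$$c\Lambda^2\le8m+28\le22m.\tag{5}$$

If $m\ge10^{10}c^{-3}$, then (3) gives $\Lambda\ge cm/14400$. Then $c\Lambda^2\ge48m$, contradicting (5). ∎

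*Proof of Theorem 4.1.* Write $Y=\hat\Omega_M$, and let $Y_t$ be the approximation of Lemma 3.4. Suppose that the relation $q<\|Yy\|^2$ is r.e. We enumerate a semi-POVM $R$, initially zero, by running one procedure for each $k\ge1$ in parallel.

Procedure $k$ uses $c=1/k$, $m=10^{10}k^3$ and $n=2^m$. It has its own block of $n$ basis vectors, disjoint from the other blocks, spanning a subspace $F$. In $F$ it computes the vectors $v_j$ and a finite $\frac12$-dense set $N$ of rational vectors in the unit ball.

The procedure tries to choose stages $t_0<\dots<t_n$, with $A_j=Y_{t_j}$. Its step $j$, for $0\le j\le n$, is as follows. If $j\ge1$, it first picks an $s>t_{j-1}$ that no procedure has used and sets $R(s)=v_jv_j^*$. It then searches for a stage $t$, later than those it has chosen, such that with $A_j=Y_t$:

- (α) condition (a) of Lemma 4.3 holds for $j$, if $j\ge1$;
- (β) condition (b) of Lemma 4.3 holds for $d=j$;
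- (γ) $\|A_jy\|^2-\frac1n<\|Yy\|^2$ for every $y\in N_j$.

Conditions (α) and (β) are decidable, and (γ) is r.e. by assumption. So the search is effective. If it succeeds, we put $t_j=t$.

The blocks are orthogonal, so $\sum_sR(s)\le I$ whether or not the searches succeed. Thus $R$ is a lower-computable semi-POVM. Fix $k$ so large that $M(s)\ge\frac2kR(s)$ for all $s$. We claim that at each step of procedure $k$, every sufficiently large $t$ satisfies all three conditions.

For (α), inequality (1) gives $Y-A_{j-1}\ge\frac12M(s)\ge c\,v_jv_j^*$. Apply Lemma 3.3 to $Y_t-A_{j-1}$.

For (β), let $b<j$ and $y\in N_b$. Then $\|Y_ty\|^2\to\|Yy\|^2$, and this limit exceeds $\|A_by\|^2-\frac1n$ by condition (γ) of step $b$.

For (γ), each of the finitely many expressions defining $N_j$ gives a vector $y_t$ that converges in norm as $t\to\infty$. Hence $\|Y_ty_t\|^2-\|Yy_t\|^2\to0$.

Procedure $k$ therefore completes all its steps. The resulting $A_0,\dots,A_n$ contradict Lemma 4.3. ∎

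**Corollary 4.4.** *If $Y$ is a halting operator, then $Y^2\notin\mathcal D$.*

*Proof.* Otherwise $Y^2=A-B$ with $A,B\in\mathcal L$. By completeness, $2qY-B\in\mathcal L$ for some rational $q>0$. Hence
$$(Y+qI)^2=A+(2qY-B)+q^2I\in\mathcal L.$$
But $(Y+qI)/(1+q)$ is a halting operator by Theorem 3.6, and this contradicts Theorem 4.1. ∎

### 4.2 The second moment in a single state

Theorem 4.1 concerns algorithms that work for all rational vectors. For suitable $M$, the failure already shows in one real number.

**Theorem 4.5.** *For every computable unit vector $x$ there is a universal semi-POVM $M$ such that $\langle\hat\Omega_M^2x,x\rangle$ is not d.c.e. In particular, it is not an Ω number.*

*Proof.* After multiplying $x$ by a computable phase, we may assume that $\langle x,e_1\rangle$ is real. If $x\ne e_1$, the reflection along $x-e_1$ carries our basis to a computable orthonormal basis that starts with $x$. By Theorem 2.3 we may thus assume $x=e_1$.

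It suffices to construct $B\le2I$, having an approximation with positive terms, such that $\|Be_1\|^2$ is not d.c.e. Indeed, let $Y$ be a halting operator. By Theorem 3.6, $Y^{(r)}=\frac12Y+\frac r8B$ is a halting operator for $r=0,1,2$. Since
$$\|Y^{(0)}e_1\|^2-2\|Y^{(1)}e_1\|^2+\|Y^{(2)}e_1\|^2=\tfrac1{32}\|Be_1\|^2,$$
one of these three has the required property.

*Parameters.* Take uniformly computable rational sequences $(\alpha_{k,t})_t$, the $k$-th of total variation at most $k$, whose limits include all d.c.e. reals. To obtain them, list every program infinitely often, let $\alpha_{k,t}$ be the latest output of the $k$-th program (initially $0$), and freeze the sequence if its variation would exceed $k$.

Put $\mu_1=1/4$. Given $\mu_k$, compute a power $n_k$ of $4$ with
$$n_k\ge4\Bigl(1+\sum_{l<k}n_l\Bigr),\qquad \frac{\mu_k}4\Bigl(\frac1{10}\ln\frac{n_k}2-4\Bigr)>k.\tag{6}$$
Put $\rho_k=\sqrt{\mu_k/n_k}\in\mathbb Q$ and $\mu_{k+1}=\rho_k^2/4$. Then $\sum_k\mu_k\le1$ and $\sum_{l>k}\mu_l\le\rho_k^2$. Let $v_{k,1},\dots,v_{k,n_k}$ be the vectors of Lemma 4.2, placed for different $k$ in disjoint blocks of coordinates that avoid $e_1$.

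*Construction.* Start with $B=0$. Procedure $k$ makes at most $n_k$ moves. Its $j$-th move adds $ww^*$ to $B$, where $w=\rho_ke_1+v_{k,j}$. Since $ww^*\le2\rho_k^2e_1e_1^*+2v_{k,j}v_{k,j}^*$, we always have $B\le2I$. When each procedure $k$ has made $J_k$ moves,
$$\|Be_1\|^2=\Bigl(\sum_k\rho_k^2J_k\Bigr)^2+\gamma,\qquad \gamma=\sum_k\rho_k^2\Bigl\|\sum_{j\le J_k}v_{k,j}\Bigr\|^2.\tag{7}$$
The $k$-th term of $\gamma$ lies in $[0,\mu_k]$.

Let $\gamma_t$ be the value of $\gamma$ at the beginning of stage $t$. At each stage we visit one procedure, and we visit each one infinitely often. When visited at stage $t$, procedure $k$ makes its next move if it has one left and $|\gamma_t-\alpha_{k,t}|<\rho_k^2$. By dominated convergence, $\gamma_t$ tends to the final value $\gamma$.

*Verification.* Suppose $\gamma=\lim_t\alpha_{k,t}$. Then procedure $k$ makes all its moves. By Lemma 4.2, its $j$-th move changes the $k$-th term of $\gamma$ by at least $\rho_k^2(\frac1{10}\ln j-1)$ in absolute value.

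Let moves $j$ and $j+1$ occur at stages $t$ and $t'$, and suppose that no procedure $l<k$ moves in between. The procedures $l>k$ contribute at most $\rho_k^2$ in absolute value to $\gamma_{t'}-\gamma_t$. Hence
$$|\alpha_{k,t'}-\alpha_{k,t}|\ge\rho_k^2\bigl(\tfrac1{10}\ln j-4\bigr).$$
By the first inequality in (6), this applies to at least $n_k/4$ values of $j$ in $[n_k/2,n_k)$. By the second, the variation of $(\alpha_{k,t})_t$ exceeds $k$, a contradiction.

So $\gamma$ is not d.c.e. The other term in (7) is lower-computable, and therefore $\|Be_1\|^2$ is not d.c.e. ∎

## 5 Products and powers

By Corollary 4.4, $\mathcal D$ is not closed under multiplication. Inserting the inverse of a halting operator restores closure.

**Theorem 5.1.** *Let $Y$ be a halting operator. If $A,B\in\mathcal D$, then $AY^{-1}B\in\mathcal D$. Thus $\mathcal D$ is a ring with unit $Y$ under the product $(A,B)\mapsto AY^{-1}B$.*

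*Proof.* By bilinearity we may assume that $A,B\in\mathcal L$, with approximations $A_t,B_t$. Since
$$4AY^{-1}B=\sum_{\omega^4=1}\omega\,(A+\omega B)Y^{-1}(A+\omega B)^*,$$
it suffices to show that $TY^{-1}T^*\in\mathcal D$ for $T=A+\omega B$.

Put $T_t=A_t+\omega B_t$ and $S_t=A_t+B_t$. Lemma 3.5 gives a rational $c>0$ and a strictly positive approximation $Y_t$ of $Y$ such that $Y_t-cS_t$ is nondecreasing. Define
$$Q_t(x,y)=c^{-1}\langle S_tx,x\rangle-2\operatorname{Re}\langle T_t^*x,y\rangle+\langle Y_ty,y\rangle.$$
Write $A'=A_{t+1}-A_t$ and $B'=B_{t+1}-B_t$. Then
$$Q_{t+1}(x,y)-Q_t(x,y)\ge c^{-1}\langle A'(x-cy),x-cy\rangle+c^{-1}\langle B'(\bar\omega x-cy),\bar\omega x-cy\rangle\ge0.$$
Therefore the minimum over $y$ is also nondecreasing in $t$. That minimum is $\langle W_tx,x\rangle$, where
$$W_t=c^{-1}S_t-T_tY_t^{-1}T_t^*.$$
The $W_t$ form a computable sequence of elementary operators. Since the $Y_t^{-1}$ are uniformly bounded, $W_t$ converges to $c^{-1}(A+B)-TY^{-1}T^*$. This operator is thus in $\mathcal L$, and so $TY^{-1}T^*\in\mathcal D$. ∎

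To combine this with Corollary 4.4, we introduce the ring of left multipliers
$$\mathcal A=\{T\text{ bounded}: TB\in\mathcal D\text{ for all }B\in\mathcal D\},$$
with the ordinary product of operators.

**Lemma 5.2.**

(i) *For every halting operator $Y$, we have $T\in\mathcal A$ if and only if $TY\in\mathcal D$.*

(ii) *No complete operator belongs to $\mathcal A$.*

*Proof.* (i) If $TY\in\mathcal D$ and $B\in\mathcal D$, then $TB=(TY)Y^{-1}B\in\mathcal D$ by Theorem 5.1. The converse holds because $Y\in\mathcal D$.

(ii) Suppose $T\in\mathcal A$ is complete. By Theorem 3.6, $Y=q(T+rI)$ is a halting operator for suitable rationals $q,r>0$. Since $Y\in\mathcal A$, we get $Y^2\in\mathcal D$, contrary to Corollary 4.4. ∎

**Theorem 5.3.** *Let $Y$ and $Y'$ be halting operators, and let $p$ be a computable real.*

(i) *$Y^p\in\mathcal D$ if and only if $p\le1$.*

(ii) *$Y^p$ is complete if and only if $p=1$. In particular, $Y^p$ is a halting operator only for $p=1$.*

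(iii) *Neither $YY'$ nor $Y^{1/2}Y'Y^{1/2}$ belongs to $\mathcal D$.*

*Proof.* We first show that, for computable $r$,
$$Y^r\in\mathcal A\iff r\le0.\tag{8}$$
For $-1\le r\le0$, Lemma 3.2(ii) gives $Y^{r+1}\in\mathcal L$, so $Y^r\in\mathcal A$ by Lemma 5.2(i). Taking products covers all computable $r\le0$.

Conversely, suppose $r>0$ and $Y^r\in\mathcal A$. Choose an integer $k$ with $kr\ge1$. Then $Y=(Y^r)^kY^{1-kr}\in\mathcal A$, contrary to Lemma 5.2(ii). This proves (8).

(i) This is (8) for $r=p-1$, by Lemma 5.2(i).

(ii) For $p>1$ use (i). For $p\le0$ use (8) and Lemma 5.2(ii). Suppose that $0<p<1$ and $Y^p$ is complete. By Lemma 3.2(ii) and Theorem 3.6, $Y^p$ is then a halting operator. Since $Y^{1-p}Y^p\in\mathcal D$, Lemma 5.2(i) gives $Y^{1-p}\in\mathcal A$, contrary to (8).

(iii) If $YY'\in\mathcal D$, then $Y\in\mathcal A$ by Lemma 5.2(i), contrary to (8). If $Y^{1/2}Y'Y^{1/2}\in\mathcal D$, multiply it on the left by $Y^{-1/2}\in\mathcal A$ and take the adjoint. This gives $Y^{1/2}Y'\in\mathcal D$, so $Y^{1/2}\in\mathcal A$, again contrary to (8). ∎

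## 6 Functions that preserve halting operators

For operator monotone functions, the answer to our question is the same at every halting operator.

**Theorem 6.1.** *Let $Y$ be a halting operator, and let $f\colon(0,1)\to\mathbb R$ be computable and operator monotone. The following are equivalent.*

(i) *$f(Y)$ is complete.*

(ii) *$f(t)-ct$ is operator monotone for some $c>0$.*

*If $f$ takes values in $(0,1)$, they are also equivalent to $f(Y)$ being a halting operator.*

*Proof.* The last assertion follows from Lemma 3.2(ii) and Theorem 3.6.

Assume (ii). By decreasing $c$ we may take it rational. Then $f(Y)-cY\in\mathcal L$, so $f(Y)$ is complete.

Now assume (i). Put $g(\tau)=f((1+\tau)/2)$ and $Z=2Y-I$. Let $\mu$ represent $g$ as in Theorem 2.4. If $\mu(\{0\})>0$, removing this atom proves (ii). We suppose that $\mu(\{0\})=0$ and derive a contradiction.

*Step 1: integrals against $\mu$ are computable.* For rational $\tau\in(0,\frac12)$ we can compute
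$$\int\frac{d\mu(u)}{1-u\tau}=\frac{g(\tau)-g(0)}{\tau}.$$
The rational linear combinations of these integrands are dense in the real space $C[-1,1]$, because a signed measure annihilating them all has every moment equal to zero. Fix a rational upper bound on the mass of $\mu$. By searching for uniform approximations, we can then compute $\int\phi\,d\mu$ uniformly in a computable $\phi\in C[-1,1]$.

For such a $\phi$, define
$$g_\phi(\tau)=\int\frac{\tau\,\phi(u)}{1-u\tau}\,d\mu(u),\qquad G_\phi=g_\phi(Z).$$
The function $g_\phi$ is computable on $(-1,1)$, uniformly in $\phi$. If $\phi\ge0$ it is operator monotone, so $G_\phi\in\mathcal L$. In general, splitting $\phi$ into positive and negative parts gives $G_\phi\in\mathcal D$. By (i), the operator $G_1=f(Y)-g(0)I$ is complete.

*Step 2: a neighborhood of $u=0$ can be removed.* Since $\mu(\{0\})=0$, Step 1 lets us compute rational piecewise linear functions $\phi_k\colon[-1,1]\to[0,1]$, each equal to $1$ near $0$, with $\int\phi_k\,d\mu\le4^{-k}$. The series
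$$h=\sum_{k\ge1}2^kg_{\phi_k}$$
converges effectively and uniformly on compact subintervals of $(-1,1)$. So $h$ is computable and operator monotone, and $h(Z)\in\mathcal L$.

Choose a rational $c>0$ with $G_1-ch(Z)\in\mathcal L$, and then $k$ with $c2^k\ge2$. The function $ch-2g_{\phi_k}$ is computable and operator monotone, so $G_1-2G_{\phi_k}\in\mathcal L$. With $\psi=1-\phi_k$, it follows that
$$G_\psi=\tfrac12G_1+\tfrac12(G_1-2G_{\phi_k})$$
is complete.

*Step 3: what remains is a multiplier.* Since $\psi$ vanishes near $0$, the function $\chi(u)=\psi(u)/u$, with $\chi(0)=0$, is computable. The identity
$$\frac{\tau^2}{1-u\tau}=\frac1u\Bigl(\frac{\tau}{1-u\tau}-\tau\Bigr)$$
gives
$$G_\psi Z=G_\chi-\Bigl(\int\chi\,d\mu\Bigr)Z\in\mathcal D.$$
Hence $G_\psi Y=\frac12(G_\psi Z+G_\psi)\in\mathcal D$, and $G_\psi\in\mathcal A$ by Lemma 5.2(i). Since $G_\psi$ is complete, this contradicts Lemma 5.2(ii). ∎

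The condition is easy to test. The integral in Theorem 2.4 continues $g$ analytically to the upper half-plane, and dominated convergence gives
$$\mu(\{0\})=\lim_{y\to\infty}\frac{g(iy)}{iy}.$$
For instance, $Y(I+Y)^{-1}$ and $\log_2(I+Y)$ are never halting operators, while $\frac12(Y+Y^{1/2})$ always is.

We can now answer the question of the introduction.

**Theorem 6.2.** *A computable function $f\colon(0,1)\to(0,1)$ maps every halting operator to a halting operator if and only if $f(t)-ct$ is operator monotone for some $c>0$.*

*Proof.* By Theorem 6.1, it suffices to show that if $f$ is not operator monotone, then $f(Y)\notin\mathcal L$ for some halting operator $Y$.

There are Hermitian matrices $A\le B$ of some order $d$, with spectra in $(0,1)$, a vector $v\in\mathbb C^d$, and a number $q$ such that
$$\langle f(B)v,v\rangle<q<\langle f(A)v,v\rangle.$$
By continuity we may first make $B-A$ positive definite, and then take $A,B,v,q$ rational.

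Split $X$ into consecutive blocks of dimension $d$, and let $v_k$ be the copy of $v$ in block $k$. Let $K$ be an r.e. set that is not recursive. Let $T$ act on block $k$ as $B$ if $k\in K$, and as $A$ otherwise. Then $\|T\|<1$.

The operator $T$ has a strictly positive approximation. At stage $t$, use the current enumeration of $K$ on the first $t$ blocks and $\delta I$ on the rest, where $\delta>0$ is rational and $\delta I\le A$.

Fix a universal $M$. By Theorem 3.6, $Y=T+\varepsilon\hat\Omega_M$ is a halting operator for small rational $\varepsilon>0$. Polynomial approximation shows that $\|f(Y)-f(T)\|\to0$ as $\varepsilon\to0$. So for sufficiently small $\varepsilon$ and all $k$,
$$q<\langle f(Y)v_k,v_k\rangle\iff k\notin K.$$
If $f(Y)$ were in $\mathcal L$, the complement of $K$ would be r.e., a contradiction. ∎

**Remark 6.3.** The expectation values remain Ω numbers even when condition (ii) of Theorem 6.1 fails. Let $Y$ be a halting operator, and let $f\colon(0,1)\to(0,1)$ be computable, nonconstant and operator monotone. Let $\beta_t$ be a computable nondecreasing rational sequence with finite limit $\beta$.

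Lemma 3.5 gives a strictly positive approximation of $Y$ with $Y_{t+1}\ge Y_t+c(\beta_{t+1}-\beta_t)I$. By Theorem 2.4, $f'$ has a rational lower bound $\kappa>0$ on a compact interval containing the spectra of all $Y_t$. Hence
$$f(Y_{t+1})\ge f\bigl(Y_t+c(\beta_{t+1}-\beta_t)I\bigr)\ge f(Y_t)+c\kappa(\beta_{t+1}-\beta_t)I.$$
By Lemma 3.2(i), $f(Y)-c\kappa\beta I\in\mathcal L$. Theorem 2.1 now shows that $\langle f(Y)x,x\rangle$ is an Ω number for every computable unit vector $x$.

**Remark 6.4.** Theorem 6.2 needs the quantifier over all halting operators. Fix one halting operator $Y$. Theorem 5.3(i), applied to $(I+Y)/2$, gives $(I+Y)^{-2}=A-B$ with $A,B\in\mathcal L$. Choose a rational $c>0$ with $Y-cB\in\mathcal L$, and put $f(t)=t/2+\varepsilon(1+t)^{-2}$. For small rational $\varepsilon>0$,
$$f(Y)=\bigl(\tfrac12-\tfrac\varepsilon c\bigr)Y+\tfrac\varepsilon c(Y-cB)+\varepsilon A$$
is a halting operator by Theorem 3.6. But $f$ has a double pole at $-1$, so it does not preserve the upper half-plane and is not operator monotone.

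## 7 Discussion

An Ω number remains an Ω number under every computable change of scale of $(0,1)$ with a continuous positive derivative. A halting operator retains much more of its scale. Although its spectrum lies in $(0,1)$, whether a computable operator monotone function preserves its completeness is decided by the growth of the analytic continuation at infinity. The reason lies in Lemma 5.2: the quotient $Y'Y^{-1}$ of any two halting operators is a multiplier of $\mathcal D$, while a halting operator itself never is.

Two questions remain open. First, Theorem 4.1 holds for every $M$ but concerns approximation uniformly in the state, whereas Theorem 4.5 concerns one state and a suitably chosen $M$. We do not know whether every universal $M$ has a computable state in which the second moment of $\hat\Omega_M$ is not an Ω number.

Second, we have not classified the computable $f$ with $f(\hat\Omega_M)\in\mathcal D$ for all $M$. By Theorem 5.1 they form a ring under the product $f(t)g(t)/t$. This ring contains the computable operator monotone functions, and for computable $p$ it contains $t^p$ exactly when $p\le1$.
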